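# A SHARP FAITHFULNESS THRESHOLD FOR MARKOV BLANKET DISCOVERY WITH TEST-WISE DELETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Markov blanket discovery is used to choose the features from which missing values are imputed. To find a blanket of size $k$ among $n$ variables, general algorithms either search through about $n^k$ conditioning sets, or condition on so many variables that test-wise deletion leaves no rows. In this paper, we determine exactly how much faithfulness is needed to avoid both problems for categorical data. Suppose that the edges forming the blanket retain conditional mutual information at least $\lambda$ in tests with at most $s$ conditioning variables. We identify a threshold for $\lambda$. Above it, $O(\log n)$ rows and $n\cdot\mathrm{poly}(k)$ tests locate the blanket within $O(k^2)$ features, with no model of the missingness. Below it, even reducing the features to a small constant fraction is as hard as learning juntas. The threshold is a max-min under random missingness and the corresponding min-max under systematic missingness, and their ratio can approach $s+1$. We also show that strong faithfulness at every order does not remove the $n^{\Theta(k)}$ running time of the PC algorithm, unless juntas can be learned in time $n^{o(k)}$.

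## 1 Introduction

Incomplete records are common in medicine, biology and the social sciences, and they are usually completed by imputation before analysis. Following Rubin (1976), the mechanism that removes values is described as Missing Completely At Random (MCAR), Missing At Random (MAR) or Missing Not At Random (MNAR). We refer to the first case as random missingness and to the other two as systematic missingness.

Liu & Constantinou (2023) showed empirically that imputation improves when each variable is predicted from its Markov Blanket (MB). Their Markov Blanket Feature Selection (MBFS) algorithm uses Conditional Independence (CI) tests with test-wise deletion (Strobl et al., 2018; Tu et al., 2019). They identified large conditioning sets as the main obstacle. That obstacle remains: the first phase of MBFS can condition on nearly every variable, and the second searches through subsets of all the variables.

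The conflict between scalability and data efficiency is well known for complete data (Peña et al., 2007). Grow and Shrink (GS) (Margaritis, 2003) and its successors (Tsamardinos et al., 2003) use few tests, but of unbounded order. So do the structure learning algorithms of Mokhtarian et al. (2021) and Franquesa Monés et al. (2026). On the other hand, the PC algorithm (Spirtes et al., 2000) needs only tests of order $k$ when the in-degree is $k$, but may need about $n^{k+2}$ of them. Its finite-sample guarantees rely on strong faithfulness (Zhang & Spirtes, 2003; Kalisch & Bühlmann, 2007), an assumption whose statistical cost was studied by Uhler et al. (2013). Much less is known about what this assumption buys computationally.

The closest positive results use an entropy argument (Netrapalli et al., 2010; Bresler, 2015). If every variable added by a greedy search supplies information $\lambda$ about a target with $\ell$ states, the search stops within $(\log\ell)/\lambda$ steps. Hamilton et al. (2017) extended this approach to higher-order Markov random fields and to random erasures. The argument does not apply under systematic missingness, because each added variable changes the population of rows being tested.

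The closest negative results do not cover strongly faithful networks. The NP-hardness theorem of Chickering et al. (2004) uses hidden variables. The lower bounds of Bresler et al. (2014) and Klivans & Meka (2017) use parities, in which adjacent variables are independent given small sets. This is exactly the behaviour that faithfulness excludes.

In this paper, we locate the boundary between the easy and the hard cases, for every test order and all numbers of states. We first give an algorithm that succeeds above an explicit threshold under any missingness mechanism (Theorem 1), and use it to solve the problem addressed by MBFS with tests of bounded order (Corollary 1). We then prove hardness below the same threshold (Theorem 2), and for networks that are strongly faithful at every order (Theorem 3). The hardness results are reductions, and they apply to all algorithms, whether or not they use CI tests.

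## 2 Preliminaries

### 2.1 Bayesian networks and m-graphs

Let $\boldsymbol V$ be a set of $n$ categorical variables whose distribution factorises over a Directed Acyclic Graph (DAG) $\mathcal G$. The distribution is *faithful* if its conditional independences are exactly the d-separations of $\mathcal G$. Fix a target $Y\in\boldsymbol V$. Its *intrinsic blanket* $iMB(Y)$ consists of its parents, its children and their other parents in $\mathcal G$.

Each partially observed variable $V_j$ has an indicator $R_j$, which equals 1 when $V_j$ is missing. The data consist of independent rows. They are MCAR if $\boldsymbol R$ is independent of $\boldsymbol V$, and MAR if this holds given the fully observed variables. An *m-graph* (Mohan et al., 2013) is a Bayesian network over $\boldsymbol V\cup\boldsymbol R$, and $MB(Y)$ denotes the blanket of $Y$ in it. Liu & Constantinou (2023) work under the following assumptions.

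**Assumption 1.** *Indicators have no children.*

**Assumption 2.** *No variable is a parent of its own indicator.*

Theorem 1 needs neither assumption, while all our hard instances satisfy both.

### 2.2 Faithfulness margins under test-wise deletion

For nodes $T,X$ and a set of variables $\boldsymbol S$, let

$$I^*(T;X\mid \boldsymbol S)=I\big(T;X\mid \boldsymbol S,\ \boldsymbol R_{\{T,X\}\cup\boldsymbol S}=\boldsymbol 0\big).$$

This is the conditional mutual information after test-wise deletion, which is the quantity estimated by the G-test. Logarithms are natural, and $\hat I^*$ denotes the plug-in estimate. The *order* of the test is $|\boldsymbol S|$.

**Instance:** Fix integers $s\ge1$ and $q,\ell\ge2$, and reals $\lambda,\delta>0$. An *instance* with blanket size $k\ge1$ is a network, a target and a missingness mechanism such that:

1. $|iMB(Y)|\le k$. The target and its children have at most $\ell$ states, and every variable other than $Y$ has at most $q$ states.
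2. Every set of at most $s+2$ variables is jointly observed with probability at least $\delta$.
3. For every edge $X\to T$ of $\mathcal G$ into $Y$ or into a child of $Y$, we have $I^*(T;X\mid\boldsymbol S)\ge\lambda$ for every set $\boldsymbol S$ of at most $s$ variables outside $iMB(Y)\cup\{Y\}$.

We call $\lambda$ the *margin*. Condition 3 is a weak form of strong faithfulness. It says only that $s$ irrelevant variables cannot explain away an edge of the blanket.

**Junta problem:** A *$k$-junta* is a function $f:\{0,1\}^n\to\{0,1\}$ that depends on at most $k$ coordinates. The task is to identify $f$, with probability at least $2/3$, from examples $(U,f(U))$ with $U$ uniform (Blum & Langley, 1997; Mossel et al., 2004). The algorithm of Valiant (2015) takes time about $n^{0.6k}$, and it is widely conjectured that time $n^{\Omega(k)}$ is necessary.

## 3 Markov blanket discovery above the threshold

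The threshold measures how much information a large group of interchangeable features can show about a target.

A *source* $\sigma$ is a finitely supported joint law of a pair $(Y,\mu)$, where $Y$ has at most $\ell$ states and $\mu$ is a distribution on $q$ states. Given $(Y,\mu)$, draw $X_0,X_1,\dots$ independently from $\mu$, and let $I_t(\sigma)=I(Y;X_0\mid X_1,\dots,X_t)$. Define

$$\Lambda^{\rm ran}=\sup_\sigma\ \min_{0\le t\le s} I_t(\sigma),\qquad\qquad \Lambda^{\rm sys}=\min_{0\le t\le s}\ \sup_\sigma I_t(\sigma).$$

From now on, $\Lambda$ means $\Lambda^{\rm ran}$ when instances are restricted to MCAR, and $\Lambda^{\rm sys}$ when the mechanism is unrestricted. The two operations change places because systematic missingness can present a different source at each test order.

Algorithm 1 adds features to a pool and removes those that have been explained away, in the manner of HITON (Aliferis et al., 2003). It asks for $k+1$ disjoint explanations before removing a feature, so that one of them avoids the blanket. The cut-off is $\tau=(\lambda+\Lambda)/2$.

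**Algorithm 1** Screening with test-wise deletion

```
Input   target T, candidate variables F
Output  a pool of candidate neighbours of T
procedure SCREEN(T, F)
    Pool ← ∅
    for each variable in F do
        add it to Pool
        repeat
            for each X ∈ Pool do
                greedily build a maximal family E(X) of pairwise disjoint
                sets S ⊆ Pool − {X} with |S| ≤ s and Î*(T; X | S) < τ
            end for
            if some E(X) contains ∅ or has more than k members then
                remove one such X from Pool
        until nothing is removed
    end for
    return Pool
```

**Algorithm 2** Blanket screening

```
Input   target Y
Output  a superset of iMB(Y)
    P ← SCREEN(Y, V − {Y})                      ▷ parents and children
    for each T ∈ P with at most ℓ states do
        P(T) ← SCREEN(T, V − {Y, T})            ▷ parents of children
    return the union of P and all the sets P(T)
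```

**Theorem 1.** *Let $\lambda>\Lambda$. There is a constant $C=C(s,q,\ell,\lambda,\delta)$ such that, on every instance, given $C\log(n/\beta)$ rows, the following holds with probability at least $1-\beta$. Algorithm 2 performs at most $Ck^{s+2}n$ tests, all of order at most $s$, and returns at most $Ck^2$ variables that include $iMB(Y)$.*

Appendix A contains the proof. It uses Ramsey's theorem, so $C$ is very large in general. Under MCAR with $\lambda>(\log\ell)/(s+1)$, a suitable cut-off keeps the pool within $(2sk+1)(s+1)$ variables.

Exact recovery also requires that no blanket member has a vanishingly small effect. For a node $T$, a set of variables $\boldsymbol A$ and $X\in\boldsymbol A$, define the largest conditional log odds ratio

$$\Gamma(T,X;\boldsymbol A)=\max_{t,t',x,x',a}\left|\log\frac{p(t,x,a)\,p(t',x',a)}{p(t,x',a)\,p(t',x,a)}\right|,$$

where $p$ is the joint law and $a$ ranges over the states of $\boldsymbol A-\{X\}$.

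**Corollary 1.** *In the setting of Theorem 1, suppose that the data follow an m-graph satisfying Assumptions 1 and 2, that $|MB(Y)|\le k$, and that for some $\rho>0$:*

- *every entry of every conditional probability table is at least $\rho$;*
- *$\Gamma(Y,X;\boldsymbol V-\{Y\})\ge\rho$ for every $X\in iMB(Y)$;*
- *each $R_j$ has at most $k$ parents, and each parent $X$ satisfies $\Gamma(R_j,X;pa(R_j))\ge\rho$ and $I^*(R_j;X\mid\boldsymbol S)\ge\lambda$ for all sets $\boldsymbol S$ of at most $s$ variables outside $pa(R_j)\cup\{V_j\}$.*

*Then $MB(Y)$, including its indicators, can be recovered exactly with probability $1-\beta$ from $C'\log(n/\beta)$ rows in time $C'n^2\log(n/\beta)$, where $C'$ does not depend on $n$ or $\beta$.*

Appendix B contains the proof. The next proposition, proved in Appendix C, evaluates the thresholds. Let $r_q(s)$ be the minimax Kullback–Leibler risk of estimating a distribution on $q$ states from $s$ independent draws. Braess & Sauer (2004) proved that $r_q(s)=(1+o(1))(q-1)/(2s)$ as $s\to\infty$.

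**Proposition 1.**

*(a) $\frac1{16s}\le\Lambda^{\rm ran}\le\Lambda^{\rm sys}\le r_q(s)$. Both thresholds converge to $r_q(s)$ as $\ell\to\infty$.*

*(b) $\Lambda^{\rm ran}\le\frac{\log\ell}{s+1}$ and $\Lambda^{\rm sys}\le\log\ell$. Both bounds are attained in the limit $q\to\infty$.*

## 4 Hardness below the threshold

### 4.1 A matching lower bound

**Theorem 2.** *Let $\lambda<\Lambda$. There are constants $C$ and $\delta>0$, depending only on $s,q,\ell,\lambda$, with the following property. Suppose that an algorithm runs in time $F(k)\,n^{a(k)}$ and, on every instance with $n$ sufficiently large in terms of $k$, returns with probability at least $2/3$ a set of at most $n/(4C)$ variables that includes $iMB(Y)$. Then $k$-juntas can be learned in time $F'(k)\,n^{a(Ck)+2}$ for some function $F'$.*

*This remains true if the algorithm is only required to work on instances in which:*

- *the network is faithful, strictly positive and of in-degree at most $k$;*
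- *Condition 3 holds for all conditioning sets of size at most $s$, including those that meet the blanket;*
- *the data are complete when $\Lambda=\Lambda^{\rm ran}$, and are MAR under Assumptions 1 and 2 when $\Lambda=\Lambda^{\rm sys}$.*

Appendix D contains the proof. If juntas require time $n^{\Omega(k)}$, then Theorems 1 and 2 show that the cost of feature selection jumps at $\lambda=\Lambda$ from $\mathrm{poly}(k)\,n\log n$ to $n^{\Omega(k)}$.

Proposition 1(b) gives two consequences for features with many states. Under MCAR, the entropy bound $(\log\ell)/(s+1)$ cannot be improved by any algorithm. Under MAR, no margin short of the largest possible value $\log\ell$ is sufficient for all $q$. For example, take a binary target and $s=10$. A margin of $0.064$ suffices under MCAR for every $q$, whereas a margin of $0.69$ does not suffice under MAR when $q$ is large.

### 4.2 Strong faithfulness at every order

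In Theorem 2, the blankets are large compared with $s$, and the margin concerns only the target. The next result removes both restrictions.

**Theorem 3.** *For every $s\ge1$ and every non-constant $k$-junta $f$ on $n$ bits, there is a strictly positive Bayesian network of in-degree at most $k$, on four-state variables $X_1,\dots,X_n$ and a binary leaf $Y$, such that:*

1. *$MB(Y)=\{X_j: f\text{ depends on coordinate }j\}$.*
2. *A complete row can be generated from one example $(U,f(U))$ in $O(n)$ operations, without knowing $f$.*
3. *Whenever $A$ and $B$ are d-connected given $\boldsymbol S$ and $|\boldsymbol S|\le s$, we have $I(A;B\mid\boldsymbol S)\ge16^{-k}/(8s^2)$. If $A=Y$, the bound improves to $16^{-k}/(8s)$.*

Appendix E contains the proof, together with a variant based on sparse parity with noise.

Taking $s=k$ gives a margin independent of $n$ for every test that PC needs. Taking $s=n$ gives strong faithfulness for all triples, with $1/\lambda=2^{O(k)}n^2$. Hence an algorithm that learns strongly faithful networks in time $F(k)(n/\lambda)^{o(k)}$ would learn juntas in time $F'(k)n^{o(k)}$. Under the junta conjecture, the exponent of PC is therefore optimal up to a constant factor, and the high-order tests that make GS polynomial in the oracle model have no efficient implementation.

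## 5 Conclusion

This paper determined the faithfulness margin at which Markov blanket feature selection with test-wise deletion becomes tractable, assuming that juntas are hard to learn. Above the threshold, tests of bounded order and logarithmically many rows are enough. Below it, no algorithm avoids an exponent that grows linearly with the blanket size. Systematic missingness raises the threshold by a factor that can approach $s+1$, and MAR mechanisms already attain the worst case.

Several questions remain open. The case $\lambda=\Lambda$ is not covered, and a practical version of Theorem 1 under systematic missingness would need much smaller constants. Moreover, the blanket members in our hard instances have many children, so a lower threshold may apply when every variable has a small blanket.

## References

C. F. Aliferis, I. Tsamardinos, and A. Statnikov. HITON: a novel Markov blanket algorithm for optimal variable selection. In *AMIA Annual Symposium*, 2003.

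A. Blum and P. Langley. Selection of relevant features and examples in machine learning. *Artificial Intelligence*, 97, 1997.

D. Braess and T. Sauer. Bernstein polynomials and learning theory. *Journal of Approximation Theory*, 128(2), 2004.

G. Bresler. Efficiently learning Ising models on arbitrary graphs. In *STOC*, 2015.

G. Bresler, D. Gamarnik, and D. Shah. Structure learning of antiferromagnetic Ising models. In *NeurIPS*, 2014.

D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5, 2004.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

L. Hamilton, F. Koehler, and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In *NeurIPS*, 2017.

M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 8, 2007.

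O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

Y. Liu and A. C. Constantinou. Improving the imputation of missing data with Markov blanket discovery. In *ICLR*, 2023.

D. Margaritis. *Learning Bayesian Network Model Structure from Data*. PhD thesis, Carnegie Mellon University, 2003.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

K. Mohan, J. Pearl, and J. Tian. Graphical models for inference with missing data. In *NeurIPS*, 2013.

E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2021.

E. Mossel, R. O'Donnell, and R. Servedio. Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences*, 69(3), 2004.

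P. Netrapalli, S. Banerjee, S. Sanghavi, and S. Shakkottai. Greedy learning of Markov network structure. In *Allerton*, 2010.

J. M. Peña, R. Nilsson, J. Björkegren, and J. Tegnér. Towards scalable and data efficient learning of Markov boundaries. *International Journal of Approximate Reasoning*, 45(2), 2007.

F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30, 1930.

D. B. Rubin. Inference and missing data. *Biometrika*, 63(3), 1976.

A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

E. V. Strobl, S. Visweswaran, and P. Spirtes. Fast causal inference with non-random missingness by test-wise deletion. *International Journal of Data Science and Analytics*, 6, 2018.

I. Tsamardinos, C. F. Aliferis, and A. Statnikov. Algorithms for large scale Markov blanket discovery. In *FLAIRS*, 2003.

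R. Tu, C. Zhang, P. Ackermann, K. Mohan, H. Kjellström, and K. Zhang. Causal discovery in the presence of missing data. In *AISTATS*, 2019.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41(2), 2013.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2), 2015.

J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. In *UAI*, 2003.

## A Proof of Theorem 1

We first show that every large pool contains a feature that can be explained away. The block-averaging step follows the classical proof of the de Finetti–Ryll-Nardzewski theorem (Kallenberg, 2005, Chapter 1).

**Lemma 1.** *For every $\varepsilon>0$ there is $m_0=m_0(s,q,\ell,\delta,\varepsilon)$ with the following property. Let $T$ have at most $\ell$ states, let $X_1,\dots,X_{m_0}$ have at most $q$ states, and let Condition 2 hold. Then $I^*(T;X_j\mid\boldsymbol S)\le\Lambda+\varepsilon$ for some $X_j$ and some set $\boldsymbol S$ of at most $s$ of the other $X_i$.*

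*Proof.* Fix a small $\eta>0$ and a large integer $b$. For an increasing tuple $J=(j_0,\dots,j_t)$ with $t\le s$, let

$$p_J(y,x_0,\dots,x_t)=P\big(T=y,\ X_{j_0}=x_0,\dots,X_{j_t}=x_t,\ \text{and all of these are observed}\big).$$

Colour each increasing $(s+1)$-tuple by the tables $p_J$ of all its prefixes, with entries rounded down to multiples of $\eta$. The number of colours depends only on $s,q,\ell,\eta$. By Ramsey's theorem (Ramsey, 1930), if $m_0$ is large enough, there are $(s+1)b+s$ indices whose increasing $(s+1)$-tuples all have the same colour.

Discard the largest $s$ of these indices, and call the remainder $H$. Every increasing tuple in $H$ of length at most $s+1$ is a prefix of a tuple of the common colour. Hence the tables of any two such tuples of equal length differ entrywise by at most $\eta$.

Split $H$ into consecutive blocks $H_0,\dots,H_s$ of size $b$. Let $O$ indicate that $T$ is observed, and let

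$$f_i(x)=\frac1b\sum_{j\in H_i}\mathbf 1\{X_j\text{ is observed and equals }x\}.$$

Fix $x$. For distinct $j,j'\in H$, the probability that $O=1$ and both $X_j,X_{j'}$ are observed to equal $x$ lies in a fixed interval of length $\ell\eta$. Expanding the square therefore gives

$$\mathbb E\big[O\,(f_i(x)-f_0(x))^2\big]\le2\ell\eta+2/b.\tag{1}$$

Let $J$ be an increasing $(t+1)$-tuple in $H$. The quantity $\mathbb E[O\,\mathbf 1\{T=y\}\prod_{i=0}^tf_i(x_i)]$ is an average of table entries of such tuples, so it is within $\eta$ of $p_J(y,x_0,\dots,x_t)$. Replace the $f_i$ by $f_0$ one at a time, using (1) and the Cauchy–Schwarz inequality. This shows that $p_J$ is entrywise within $\eta+s\sqrt{2\ell\eta+2/b}$ of

$$\bar p_t(y,x_0,\dots,x_t)=\mathbb E\Big[O\,\mathbf 1\{T=y\}\prod_{i=0}^tf_0(x_i)\Big].$$

Put $\pi=\sum_xf_0(x)$. Let $\sigma_t$ be the law of $(T,f_0/\pi)$ after reweighting by $O\pi^{t+1}$. This is a source, and the normalisation of $\bar p_t$ is the law of $(Y,X_0,\dots,X_t)$ under it.

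The table $p_J$ has mass at least $\delta$, and conditional mutual information is uniformly continuous on a finite simplex. For suitable $\eta$ and $b$, depending only on $s,q,\ell,\delta,\varepsilon$, we thus have

$$I^*(T;X_{j_0}\mid X_{j_1},\dots,X_{j_t})\le I_t(\sigma_t)+\varepsilon\qquad\text{for every }t\le s.$$

Choosing $t$ to minimise $\sup_\sigma I_t(\sigma)$ proves the claim for $\Lambda^{\rm sys}$.

Under MCAR we have $I^*=I$, so the argument can be applied to the complete data. Then $O=\pi=1$, and all the $\sigma_t$ equal a single source $\sigma$. Choosing $t$ to minimise $I_t(\sigma)$ proves the claim for $\Lambda^{\rm ran}$. ∎

Now take $\varepsilon=(\lambda-\Lambda)/4$. There are $O(n^{s+2})$ tables of order at most $s$, each of bounded size and of mass at least $\delta$. By Hoeffding's inequality and uniform continuity, $C\log(n/\beta)$ rows ensure that $|\hat I^*-I^*|<\varepsilon$ for all tests of order at most $s$, with probability at least $1-\beta$. Assume that this event holds.

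**No required variable is removed.** Let $T$ be the current target, and let $X$ be joined to it by an edge covered by Condition 3. If $X$ is removed, then $E(X)$ contains either $\varnothing$ or $k+1$ disjoint sets. In both cases it contains a set $\boldsymbol S$ that avoids $iMB(Y)$. This set also avoids $Y$, which is never in a pool. Condition 3 gives $\hat I^*(T;X\mid\boldsymbol S)>\lambda-\varepsilon>\tau$, a contradiction. Thus the first call keeps the parents and children of $Y$, and the call for each child keeps its other parents.

**The pool stays small.** Put $m=(2sk+1)m_0$, and suppose that a repeat loop ends with at least $m$ variables in the pool. For each $X$ in the pool, the union $U_X$ of $E(X)$ has at most $sk$ elements. Join $X$ to every element of $U_X$. Every subgraph of the resulting graph has average degree at most $2sk$. The graph is therefore $(2sk+1)$-colourable, and it has an independent set of size $m_0$.

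Lemma 1 gives $X$ and $\boldsymbol S$ inside this independent set with $\hat I^*(T;X\mid\boldsymbol S)<\Lambda+2\varepsilon=\tau$. The set $\boldsymbol S$ is disjoint from $U_X$. It is not a member of $E(X)$, because all members are non-empty subsets of $U_X$. This contradicts the maximality of $E(X)$.

The pool therefore never exceeds $m$ variables. A call makes at most $2n$ passes, each with at most $m^{s+1}$ tests. Algorithm 2 makes at most $m$ calls and returns at most $m^2$ variables. ∎

Under MCAR, the chain rule gives $\sum_{t=0}^sI(T;X_{t+1}\mid X_1,\dots,X_t)\le\log\ell$. So if $\lambda>(\log\ell)/(s+1)$, we may use $(\log\ell)/(s+1)$ in place of $\Lambda$ and take $m_0=s+1$.

## B Proof of Corollary 1

Let $\Gamma^*$ denote $\Gamma$ after test-wise deletion. Every configuration of $j$ nodes has probability at least $\rho^j$, as can be seen by generating the nodes in topological order. All the sets used below have size bounded independently of $n$. A union bound over all sets of that size shows that $C'\log(n/\beta)$ rows estimate every required $\Gamma^*$ to within $\rho/4$.

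**Parents of indicators.** Under MCAR there are none, and this step is omitted. Otherwise, let $\boldsymbol A_j$ be the output of SCREEN$(R_j,\boldsymbol V-\{Y,V_j\})$, with $Y$ added unless $Y=V_j$. The argument of Appendix A applies with $pa(R_j)$ in place of $iMB(Y)$. Together with Assumption 2, it shows that $\boldsymbol A_j$ has bounded size and contains $pa(R_j)$.

Since $R_j$ is a leaf and $V_j\notin\boldsymbol A_j$,

$$P(R_j\mid\boldsymbol A_j,\ \boldsymbol R_{\boldsymbol A_j}=\boldsymbol 0)=P(R_j\mid pa(R_j)).$$

Hence $\Gamma^*(R_j,X;\boldsymbol A_j)$ is at least $\rho$ for parents and is zero otherwise. Comparing its estimate with $\rho/2$ recovers $pa(R_j)$.

**Remaining members.** Let $\boldsymbol B$ contain the parents, other than $Y$, of the indicators that are children of $Y$. Let $\boldsymbol A$ be the union of $\boldsymbol B$ and the output of Algorithm 2. Indicators outside $\boldsymbol R_{\boldsymbol A\cup\{Y\}}$ are leaves and can be summed out. Every remaining factor that involves $Y$ has all its variable arguments in $\boldsymbol A\cup\{Y\}$. Therefore

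$$P(Y=y,\ \boldsymbol A=a,\ \boldsymbol R_{\boldsymbol A\cup\{Y\}}=\boldsymbol 0)=P\big(y\mid a_{iMB(Y)}\big)\,\psi(y,a_{\boldsymbol B})\,h(a)$$

for positive functions $\psi$ and $h$.

For $X\in\boldsymbol A-\boldsymbol B$, both $\psi$ and $h$ cancel from the odds ratios. So $\Gamma^*(Y,X;\boldsymbol A)$ is at least $\rho$ if $X\in iMB(Y)$, and is zero otherwise. The variables detected in this way, together with $\boldsymbol B$ and the indicator children of $Y$, form $MB(Y)$. The total number of tests is $O(n^2)$. ∎

## C Proof of Proposition 1

The following lemma is used here and in Appendix E.

**Lemma 2.** *Let $\theta\in\{\pm1\}$ and a discrete variable $U$ be jointly distributed. Given $(\theta,U)$, let $Z_i\in\{\pm1\}$ be independent with means $\gamma_i\theta$. For distinct $a,b\notin S$,*

$$I(Z_a;Z_b\mid U,Z_S)\ge\tfrac12\gamma_a^2\gamma_b^2\,\big(\mathbb E\operatorname{Var}(\theta\mid U)\big)^4\prod_{i\in S}(1-\gamma_i^2)^2.$$

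*Proof.* Let $v=\operatorname{Var}(\theta\mid U,Z_S)$. The conditional covariance of $Z_a$ and $Z_b$ is $\gamma_a\gamma_bv$. By Pinsker's and Jensen's inequalities, the left side is at least $\frac12\gamma_a^2\gamma_b^2\,\mathbb Ev^2\ge\frac12\gamma_a^2\gamma_b^2(\mathbb E\sqrt v)^4$.

The value $\sqrt v$ is twice the geometric mean of the two posterior probabilities. Bayes' rule therefore gives

$$\mathbb E\sqrt v=\mathbb E\sqrt{\operatorname{Var}(\theta\mid U)}\ \prod_{i\in S}\sqrt{1-\gamma_i^2}.$$

Finally, $\sqrt x\ge x$ on $[0,1]$. ∎

**Part (a).** Let $Y$ be a uniform sign, and let the $X_i$ be signs with mean $\gamma Y$, where $\gamma^2=1/(4s)$. For $t\le s$, Lemma 2 gives $I_t\ge\frac12\gamma^2(1-\gamma^2)^{2s}\ge1/(16s)$. The middle inequality in (a) is the max-min inequality.

For any source, $I_t(\sigma)\le I(\mu;X_0\mid X_1,\dots,X_t)$. The right side is the Bayes Kullback–Leibler risk of estimating $\mu$ from $t$ draws. Taking $t=s$ gives $\Lambda^{\rm sys}\le r_q(s)$.

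Conversely, take a prior with at most $\ell$ support points, and let $Y$ be the index of $\mu$. Then $I_t$ equals the Bayes risk, which is non-increasing in $t$. So $\Lambda^{\rm ran}$ is at least the Bayes risk at $s$.

It remains to check that finitely supported priors have Bayes risks approaching $r_q(s)$. Restrict to estimators whose entries are all at least $\eta$. These form a compact convex set on which the risk is continuous and convex, so the minimax theorem applies. Mixing an estimator with the uniform distribution shows that the restriction raises each Bayes risk by at most $-\log(1-q\eta)$. Letting $\eta\to0$ completes the proof.

**Part (b).** The chain rule and exchangeability give $\sum_{t=0}^sI_t(\sigma)\le\log\ell$, which implies both upper bounds.

For the limits we use polynomial secret sharing (Shamir, 1979). Take a prime $p\ge\ell$, and suppose that $q\ge(s+1)p^2$. Let $Y$ be uniform on $\ell$ elements of $\mathbb F_p$. For $0\le u\le s$, let $P_u(z)=Yz^u+\sum_{i<u}c_iz^i$, with independent uniform coefficients $c_i$. In the source $\sigma_u$, let $\mu$ be uniform on $\{(u,z,P_u(z)):z\in\mathbb F_p\}$.

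Any $u$ draws are independent of $Y$, while $u+1$ draws with distinct values of $z$ determine it. Hence

$$I_u(\sigma_u)\ge\big(1-(s+1)^2/p\big)\log\ell.$$

Letting $p\to\infty$ gives the limit of $\Lambda^{\rm sys}$.

In the uniform mixture $\sigma$ of these sources, $u$ is independent of $Y$ and is revealed by every draw. Thus $I_t(\sigma)=\frac1{s+1}\sum_uI_t(\sigma_u)\ge I_t(\sigma_t)/(s+1)$. This gives the limit of $\Lambda^{\rm ran}$. ∎

## D Proof of Theorem 2

We first build a model with a hidden variable in which every feature has the required margin. We then encode the hidden variable in a few features, whose positions are determined by the junta.

**Step 1: a template.** A *template* has a finite hidden variable $W$. Given $W=w$, the following are independent:

- the target $Y$, with law $\kappa_w$;
- any number of features, each with law $\mu_w$;
- in the systematic case only, fully observed binary *drivers* $D_1,\dots,D_s$.

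In the systematic case, each feature is observed independently with a probability $\pi(D)$ that depends only on the drivers. In the random case, nothing is missing. We construct a template such that

$$I^*(Y;X\mid\boldsymbol S)>\lambda\tag{2}$$

for every feature $X$ and every set $\boldsymbol S$ of at most $s$ other features or drivers. By symmetry, (2) is a finite list of strict inequalities, so it survives small changes to the parameters.

If $\lambda<\Lambda^{\rm ran}$, take a source with $\min_tI_t(\sigma)>\lambda$, and put $W=(Y,\mu)$.

If $\lambda<\Lambda^{\rm sys}$, take sources $\sigma_0,\dots,\sigma_s$ with $I_t(\sigma_t)>\lambda$. Draw $u\in\{0,\dots,s\}$ with probability proportional to $\varepsilon^{(u+1)^2}$, and then draw $(Y,\mu)$ from $\sigma_u$. Put

$$W=(u,Y,\mu),\qquad D_i=\mathbf 1\{i\le u\},\qquad \pi(D)=\tfrac12\,\varepsilon^{2(s-\sum_iD_i)}.$$

Suppose that $\boldsymbol S$ contains $t$ features. Given that these and $X$ are observed, the probability of $u$ is proportional to $\varepsilon^{(u+1)^2-2u(t+1)}$, and hence to $\varepsilon^{(u-t)^2}$. As $\varepsilon\to0$, this law concentrates on $u=t$ and the drivers become constant. The left side of (2) then tends to $I_t(\sigma_t)$, so (2) holds for small $\varepsilon$.

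In both cases, split states of $W$ so that it takes every value in $\{0,1\}^d$, for some $d\ge1$. Then perturb the parameters so that the laws of $Y$, the features and the drivers given $W$ are strictly positive, and the $\kappa_w$ are distinct. All the parameters can be taken to be rational.

**Step 2: a fair bit for every value of $W$.** After an arbitrarily small further change to the $\mu_w$, there are an integer $g$ and a set $A$ of $g$-tuples of states such that

$$\mu_w^{\otimes g}(A)=\tfrac12\qquad\text{for every }w.\tag{3}$$

To see this, choose positive rational distributions $\mu_w^+$ and $\mu_w^-$ close to $\mu_w$, all distinct. Let $A$ contain the tuples whose empirical distribution is strictly closer to the set $\{\mu_w^+\}_w$ than to the set $\{\mu_w^-\}_w$. For large $g$, the law of large numbers gives $(\mu_w^+)^{\otimes g}(A)>\frac12>(\mu_w^-)^{\otimes g}(A)$ for all $w$. By continuity, some point on the segment between $\mu_w^-$ and $\mu_w^+$ satisfies (3). Replace $\mu_w$ by that point, whose entries are algebraic.

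Everything chosen so far depends only on $s,q,\ell,\lambda$.

**Step 3: generating rows from examples.** Let $f$ be a $k$-junta on $n$ bits, with set of relevant coordinates $J$. Generate a row as follows.

1. Draw $W$, $Y$ and the drivers as in the template.
2. For each $a\le d$, draw bits $b_{a,1},\dots,b_{a,s+2}$ uniformly, subject to $\bigoplus_cb_{a,c}=W_a$.
3. For each pair $(a,c)$, take a fresh example $U^{a,c}=(U_1^{a,c},\dots,U_n^{a,c})$, and put $U_0^{a,c}=f(U^{a,c})\oplus b_{a,c}$.
4. Replace each bit $U_i^{a,c}$, for $0\le i\le n$, by a group of $g$ features. Draw the groups independently from $\mu_W^{\otimes g}$, conditioned to lie in $A$ if the bit is 1 and outside $A$ otherwise.
5. Delete features as in the template.

The row consists of $Y$, the drivers and the features. The procedure does not use $J$. By (3), a group whose bit is uniform given $W$ consists of independent draws from $\mu_W$.

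**Step 4: the rows come from an instance.** Let the *core* consist of the groups with $i\in J\cup\{0\}$. The core determines the bits $U_i^{a,c}$ for these $i$. It therefore determines every $b_{a,c}$, and hence $W$. Every configuration of the core has positive probability.

Given the core, the bits with $i\notin J\cup\{0\}$ are independent and uniform. So the other features, the drivers and $Y$ are conditionally independent, with laws depending only on $W$. The distribution therefore factorises over the following m-graph:

- the core forms a complete DAG;
- every other variable has the whole core as its parent set;
- every indicator has the drivers as its parent set.

This network is strictly positive and satisfies Assumptions 1 and 2. Its data are complete or MAR, and $iMB(Y)$ is the core. For a suitable constant $C$, the core size and all in-degrees are at most $Ck$, and there are at most $Cn$ variables. Condition 2 holds with $\delta=\frac12(\min_D\pi(D))^{s+2}$, or with $\delta=1$ for complete data.

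Now take any set of at most $s+1$ features. For each $a$, they come from at most $s+1$ of the $s+2$ examples. The corresponding bits $b_{a,c}$ are independent and uniform given $W$. The same is then true of all the bits $U_i^{a,c}$ of those examples, including $i=0$. So the chosen features, together with $Y$, the drivers and the indicators, have exactly their template law. By (2), Condition 3 holds strictly for all conditioning sets of size at most $s$.

Meek (1995) proved that, for a fixed DAG on discrete variables, the unfaithful parameters have Lebesgue measure zero. There are therefore faithful instances with the same graph arbitrarily close to this one. The algorithm reads a bounded number of rows for each $n$ and $k$, so its guarantee on those instances implies success probability at least $0.65$ on our rows. Sampling with finite precision lowers this to no less than $0.6$.

**Step 5: learning the junta.** A successful run returns at most $n/4$ variables. These name at most $n/4$ coordinates, which include $J$. Treat any larger output as empty.

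Repeat the run $O(\log n)$ times, and keep the coordinates named in more than half of the runs. At most $n/2$ coordinates are kept, and they include $J$ with probability at least $1-n^{-2}$. Restrict the examples to these coordinates and repeat, keeping the same number of runs per round. After at most $\log_2n$ rounds, the number of coordinates is bounded in terms of $k$, and the truth table of $f$ can be read from further examples.

There are $O(\log^2n)$ runs, and each row takes $O(n)$ sampling operations to generate. This gives the stated running time. ∎

## E Proof of Theorem 3

Given an example $(U,f(U))$, put $\theta=(-1)^{f(U)}$ and $\gamma=1/(2\sqrt s)$. Draw independent signs $Z_1,\dots,Z_n$ with mean $\gamma\theta$, and an independent sign $Y$ with mean $\theta/2$. Put $X_j=(U_j,Z_j)$. The resulting distribution is strictly positive, and Statement 2 holds.

Let $J$ be the set of relevant coordinates. The variables $X_J$ determine $\theta$, and the remaining variables are independent given $X_J$. The distribution therefore factorises over the DAG that is complete on $X_J$ and gives every other variable the parent set $X_J$. This proves Statement 1.

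Suppose that $A$ and $B$ are d-connected given $\boldsymbol S$. Then $\boldsymbol S$ omits some $X_j$ with $j\in J$, because any set containing $X_J$ d-separates every pair outside it. Let $U_{\boldsymbol S}$ denote the first components of the variables $X_i\in\boldsymbol S$. Coordinate $j$ changes $f$ for at least one setting of the other relevant coordinates, so

$$\mathbb E\operatorname{Var}(\theta\mid U_{\boldsymbol S})\ge\mathbb E\operatorname{Var}(\theta\mid U_i,\ i\ne j)\ge2^{1-k}.$$

By data processing, $I(A;B\mid\boldsymbol S)$ is at least the conditional mutual information between the signs contained in $A$ and $B$. Apply Lemma 2, treating $Y$ as one more sign with coefficient $1/2$. The product in that lemma is at least $(1-\gamma^2)^{2s}(3/4)^2\ge1/4$. Hence

$$I(A;B\mid\boldsymbol S)\ge2\cdot16^{-k}\,\gamma_A^2\gamma_B^2,$$

where $\gamma_{X_i}^2=1/(4s)$ and $\gamma_Y^2=1/4$. This proves Statement 3. ∎

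**Variant for noisy parity.** Suppose that $f$ is a parity of $k$ bits, and that we see only a label $\theta'$ that equals $\theta$ independently with probability $9/10$. Take $s=4n^2$, so that $\gamma=1/(4n)$, and let $P_\theta$ be the law of $(Z_1,\dots,Z_n,Y)$ given $\theta$. The ratio $P_{-\theta}/P_\theta$ is at most $3\big(\frac{1+\gamma}{1-\gamma}\big)^n\le3e^{2/3}<9$.

It follows that $(9P_{\theta'}-P_{-\theta'})/8$ is a distribution, and it can be sampled by rejection from $P_{\theta'}$. Averaging it over the label noise gives exactly $P_\theta$. Rows of the same network can therefore be generated from noisy examples, with margin $16^{-k}/(128n^4)$ at every order.
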